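# Threshold-based event-triggered optimal control over an infinite horizon: one exponential per transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic control of a noise-free discrete-time plant whose input must vanish whenever the state lies in an open cube around the origin. Demirel, Ghadimi, Quevedo and Johansson solve this problem over a finite horizon by enumerating quadratic programs. We determine the price of removing the horizon, assuming rational data, a stabilizable plant, positive definite weights and an initial state outside the cube. We first show that an optimal input exists and uses finitely many transmissions. For rational eigenvalues, the time of the $j$-th transmission after the initial one is at most a $j$-fold exponential of a polynomial in the length of the data; in general, one more exponential suffices. We then construct controllable multi-input plants, with integer eigenvalues and identity weights, that need all $j$ exponentials. Next, we prove that comparing the optimal cost with a given number is TOWER-complete: it is decidable, but not in time bounded by any fixed tower of exponentials. The lower bound persists for approximation within a fixed power of the plant order. Finally, we give plants on which receding horizon control loses such a factor unless its horizon, or the length of its rational terminal weight, is a tower of exponentials of growing height.

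## I. Introduction

In classical linear-quadratic (LQ) control, an infinite horizon causes no computational difficulty, since one Riccati equation gives the solution. Under convex polyhedral constraints and standard assumptions, a sufficiently long finite horizon still yields the exact infinite-horizon optimum [2], [3]. Receding horizon control approaches that optimum at an explicit rate when the value function is bounded by a multiple of the stage cost [4].

Limiting the number of control actions destroys convexity. A budget on the number of actions was studied by Imer and Başar [5] and by Gao and Li [6], and Nishida and Okano [7] recently analyzed lookahead policies under a constraint on the actuation rate. Demirel et al. [1] let the state determine when an action is allowed: the input is zero while the $\ell_\infty$-norm of the state is below a threshold. For a plant of order $n$ and a horizon $N$, they find the optimum among the solutions of $(2n+1)^{N-1}$ quadratic programs (QPs), and they propose two heuristics. They regard the infinite-horizon problem as out of reach and use a receding horizon instead. This leaves open whether their exact method extends to an infinite horizon, and how long a horizon must be to come close to the optimum.

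Many questions about piecewise linear systems are undecidable [8], and Löfberg [9] has shown this for the stability of constrained linear model predictive control. Closest to our work, Fijalkow et al. [10] prove that reachability for linear systems is undecidable when the control set is a finite union of affine subspaces. They also prove it to be at least as hard as Skolem's problem when the control set is one affine subspace together with the origin. These results do not cover the problem of [1], where the input is unrestricted outside a single cube. To our knowledge, neither decidability nor a complexity lower bound was known for its infinite-horizon version.

*Contributions.* We work with rational data, stabilizable plants, positive definite weights and initial states outside the cube. Under these assumptions:

1. We bound the transmission times of every optimal input, so that the enumeration of [1] extends to an infinite horizon. The bound gains one exponential per transmission, and we construct plants for which this is necessary (Theorems 1 and 2).
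2. We prove that the problem is TOWER-complete, and TOWER-hard to approximate within a factor $n^{\delta}$ for a fixed $\delta>0$ (Theorem 3). No complexity conjecture is involved.
3. We give plants of order $O(k^5)$ on which receding horizon control loses a factor $k/2$, unless the horizon or the length of the rational terminal weight is a tower of height about $k$ (Corollary 2).

The plants in the lower bounds have several inputs and growing order, and they have eigenvalues both on and outside the unit circle.

*Outline.* Section II states the problem. Section III gives the upper bound, and Section IV the lower bounds. Section V treats receding horizon control. Section VI gives an example, and Section VII concludes. The Appendix proves Theorem 1.

*Notation.* The non-negative integers are denoted by $\mathbb N_0$, the Euclidean norm by $\|\cdot\|$, and the Kronecker product by $\otimes$. The sequence $\delta_\tau$ equals one at time $\tau$ and zero elsewhere, and $0^0=1$. We set $\exp_0(a)=a$ and $\exp_{j+1}(a)=2^{\exp_j(a)}$. The *length* of rational data is the number of bits needed to write them.

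## II. Infinite Horizon Optimal Event-Triggered Control

Consider the plant
$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0\in\mathbb R^n,$$
and a threshold $\varepsilon>0$. As in [1], a sequence $\pi=\{u(t)\}_{t\ge0}$ is *admissible* if $u(t)=0$ whenever $\|x(t)\|_\infty<\varepsilon$. Let $J^\star$ be the infimum over admissible sequences of
$$J(\pi)=\sum_{t=0}^{\infty}\big(x(t)^\top Qx(t)+u(t)^\top Ru(t)\big).$$
The problem solved in [1] keeps the terms with $t<N$ and adds $x(N)^\top Px(N)$, where $P\succeq0$. We write $J_N^\star$ for its value.

**Assumption 1.** The data $A,B,Q,R,x_0,\varepsilon$ are rational, $(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$, and $\|x_0\|_\infty\ge\varepsilon$.

Let $L\ge2$ be the length of the data. Let $\nu\le n!$ be the degree over $\mathbb Q$ of the field generated by the eigenvalues of $A$.

The *transmission times* $0=t_0<t_1<\cdots$ of $\pi$ are the times at which $\|x(t)\|_\infty\ge\varepsilon$. Each of them contributes at least $\lambda_{\min}(Q)\varepsilon^2$ to the cost, so
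$$J(\pi)\ge\lambda_{\min}(Q)\,\varepsilon^2\cdot(\text{number of transmissions}).\tag{1}$$

A running time is *elementary* if it is at most $\exp_j(L)$ for a fixed $j$. The class TOWER consists of the problems decidable in time $\exp_{h(L)}(1)$ for an elementary function $h$. Hardness refers to reductions computable in elementary time. No TOWER-hard problem can be decided in elementary time [11].

*Discussion.* By (1), an input of finite cost has finitely many transmissions. The difficulty lies in the gaps between them. A controller can place an unstable mode so close to zero that it reaches the threshold at any chosen later time. Meanwhile, it can store information in integrators at a very small amplitude. We show that an optimal controller may have to do both.

## III. Computation of optimal control actions

The first result limits how long an optimal controller can wait.

**Theorem 1.** *There is an absolute constant $c$ such that, under Assumption 1, $J^\star$ is finite and attained, every optimal sequence has at most $2^{(\nu L)^c}$ transmissions, and their times satisfy*
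$$t_j\le\exp_j\big((\nu L)^c\big).\tag{2}$$

The proof is in the Appendix. If the eigenvalues are rational, then $\nu=1$. In general, $\nu\le L!$ gives $t_j\le\exp_{j+1}(L^{O(1)})$.

Take $c$ to be an integer, and put $K=2^{(L!\,L)^c}$ and $N=\exp_K(K)$. Every optimal input vanishes from time $N$ on. Hence the enumeration of [1] with this horizon finds $J^\star$, provided that $x(N)$ is constrained to the stable subspace of $A$ and is charged the cost of its free response.

**Corollary 1.** *Under Assumption 1, deciding whether $J^\star\le\gamma$ for a given rational $\gamma$ is in TOWER.*

*Proof.* With $N$ as above, $J^\star\le\gamma$ holds if and only if there are admissible $u(0),\dots,u(N-1)$ and a matrix $W\succeq0$ such that
$$W=AWA^\top+x(N)x(N)^\top$$
and the first $N$ stage costs plus $\operatorname{tr}(QW)$ sum to at most $\gamma$. Indeed, any such $W$ dominates $\sum_{t\ge0}A^tx(N)x(N)^\top(A^t)^\top$, and this series is itself a solution when it converges. The condition is an existential sentence over the reals, of length polynomial in $N$ and the length of the data. It can be decided in time exponential in a polynomial of that length [12]. Finally, $K$ is elementary in $L$. ∎

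## IV. Lower bounds for optimal and sub-optimal control actions

Call an instance *normalized* if it satisfies Assumption 1 with $Q=I$, $R=I$ and $\varepsilon=1$, the pair $(A,B)$ is controllable, and $A$ is an integer matrix with positive integer eigenvalues. We first show that normalized instances can impose arbitrary linear equations on the moments of a sparse signal.

### A. A plant that imposes moment equations

Fix integers $s\ge2$ and $D,q\ge1$. For $t\in\mathbb Z$, let
$$\psi(t)=(1,t,\dots,t^s)^\top,\qquad \varphi(t)=(1,t,\dots,t^s,\,2^{-t},2^{-2t},\dots,2^{-Dt})^\top .$$
A finitely supported signal $\mu:\mathbb N_0\to\mathbb R^q$ has the moment vector
$$\mathsf m(\mu)=\sum_t\varphi(t)\otimes\mu(t).$$
For each scalar component, or *channel*, $\mu_j$, this vector lists
$$p_i(\mu_j)=\sum_t t^i\mu_j(t)\quad(0\le i\le s),\qquad e_l(\mu_j)=\sum_t2^{-lt}\mu_j(t)\quad(1\le l\le D).$$

A *moment system* is a non-empty affine subspace $\mathcal M$, given by rational linear equations. The signal $\mu$ *solves* it if $\mathsf m(\mu)\in\mathcal M$. We call $\mu$ *light* if
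$$\|\mu(t)\|_\infty\le\max(1,t)^{-(2s+1)}\quad\text{for all }t.$$

**Lemma 1.** *From a moment system one can construct a normalized instance of order $n=(s+1)(s+1+D)q+1$, in time polynomial in $s,D,q$ and the length of the equations, with the following properties.*

*(a) If $\mu$ is a light solution and $S=\{0\}\cup\operatorname{supp}\mu$ has at most $s$ elements, then $J^\star\le|S|+1/2$.*

*(b) If $\pi$ is admissible and $J(\pi)<s+1$, then there is a solution $\mu$ that vanishes whenever $u(t)=0$. In particular, its support has at most $s$ points.*

*Proof.* Write $\mathcal M=\xi+\operatorname{range}E$, where $\xi$ is the point of $\mathcal M$ nearest to the origin and $E$ is an orthogonal projector. Both are rational and computable in polynomial time. Let $H$ and $F$ be the lower triangular integer matrices with
$$H\psi(t)=\psi(t+1),\qquad F\varphi(t)=\varphi(t-1).$$
Put $G=H\otimes F\otimes I_q$, $\kappa=4s$ and $\theta=1/(4ns)$. The plant has state $x=(y,z)$ and input $u=(w,v,\zeta)$, where $z$ and $\zeta$ are scalars:
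$$\begin{aligned}
y(t+1)&=G\big[y(t)+\psi(0)\otimes Ew(t)-(I_{s+1}\otimes\varphi(0)\otimes I_q)\,v(t)\big], & y(0)&=\theta\,\psi(0)\otimes\xi,\\
z(t+1)&=\kappa z(t)+\kappa^2\zeta(t), & z(0)&=1.
\end{aligned}\tag{3}$$
The state $z$ serves as a timer. The factor $H$ lets us separate the effect of $w(0)$ from that of all later values of $w$.

The eigenvalues are $1,2,4,\dots,2^D$ and $\kappa$. The vectors $F^j\varphi(0)=\varphi(-j)$, $j\ge1$, span $\mathbb R^{s+1+D}$, because the components of $\varphi$ are linearly independent on the negative integers. Since $H$ is invertible, $y$ is controllable from $v$. Also, $z$ is controllable from $\zeta$. Thus the instance is normalized.

(a) Set $w(0)=\theta(\mathsf m(\mu)-\xi)$ and $w(t)=0$ for $t\ge1$. Set $v(t)=\theta\,\psi(t)\otimes\mu(t)$. Induction in (3) gives
$$y(t)=\theta\sum_{\tau\in S,\ \tau\ge t}\psi(t)\otimes\varphi(\tau-t)\otimes\mu(\tau),\qquad t\ge1 .$$
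The term indexed by $\tau$ is present for $\tau$ steps. By lightness, its entries are at most $\theta\,\tau^{s}\tau^{s}\tau^{-2s-1}=\theta/\tau$ in modulus. Its $\ell_2$-norm over all times is therefore at most $\theta\sqrt n$, and
$$\sum_{t\ge1}\|y(t)\|^2\le ns^2\theta^2 .$$
The entries of $v$ are at most $\theta$, so $\sum_t\|v(t)\|^2\le ns\theta^2$. By orthogonality,
$$\|y(0)\|^2+\|w(0)\|^2=\theta^2\|\mathsf m(\mu)\|^2\le ns^2\theta^2 .$$
These contributions total at most $3ns^2\theta^2\le3/16$.

For consecutive elements $t<t'$ of $S$, choose $\zeta(t)$ so that $z(t+1)=\kappa^{t+1-t'}$. At the last element $t$ of $S$, choose it so that $z(t+1)=0$. Set $\zeta=0$ outside $S$. Then $z=1$ on $S$ and all inputs vanish outside $S$, so the sequence is admissible. As $|\zeta|\le1/\kappa$, the cost of $(z,\zeta)$ is at most
$$|S|\Big(\frac1{1-\kappa^{-2}}+\kappa^{-2}\Big)\le|S|+\frac{3s}{\kappa^2}\le|S|+\frac3{16}.$$
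This proves (a).

(b) Let $S$ be the set of transmission times. It contains $0$, and $|S|\le s$ by (1). After the last transmission, $y$ evolves freely and tends to zero. Since $G$ has no eigenvalue of modulus less than one, $y$ must then be identically zero. Solving (3) gives
$$\theta\,\psi(0)\otimes\xi+\sum_{t\in S}\psi(-t)\otimes(F^{-t}\otimes I_q)Ew(t)=\sum_{t\in S}(H^{-t}\otimes\varphi(t)\otimes I_q)\,v(t).$$
By polynomial interpolation, there is a vector $g$ with $g^\top\psi(0)=1$ and $g^\top\psi(-t)=0$ for all $t\in S\setminus\{0\}$. Multiply the identity by $g^\top\otimes I$, and define $\mu(t)=\theta^{-1}(g^\top H^{-t}\otimes I_q)v(t)$. The result is
$$\mathsf m(\mu)=\xi+\theta^{-1}Ew(0)\in\mathcal M.\tag{4}$$
This signal vanishes whenever $u(t)=0$. ∎

### B. One exponential per transmission

Fix integers $s>k\ge2$ and $D\ge2s+1$. Put
$$\tau_j=\exp_j(k),\qquad a_j=(\tau_1\cdots\tau_j)^{-D}.$$
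On $k$ channels, impose the equations
$$p_i(\mu_1)=2^{-(D-i)k},\qquad p_i(\mu_{j+1})=e_{D-i}(\mu_j)\qquad(0\le i\le s,\ 1\le j<k).\tag{5}$$
Their length is polynomial in $s$ and $D$.

**Lemma 2.** *The signal $\mu_j=a_j\delta_{\tau_j}$, $1\le j\le k$, is a light solution of (5). It is the only solution whose support has at most $s$ points.*

*Proof.* We have $2^{-(D-i)k}=a_1\tau_1^i$ and
$$e_{D-i}(a_j\delta_{\tau_j})=a_j\tau_{j+1}^{\,i-D}=a_{j+1}\tau_{j+1}^{\,i}.$$
So the signal is a solution. It is light because $a_j\le\tau_j^{-D}$.

Now take any solution with at most $s$ support points, and suppose that its channels before the $j$-th are as claimed. By (5), the moments $p_0,\dots,p_s$ of $\mu_j-a_j\delta_{\tau_j}$ vanish. This difference has at most $s+1$ support points, so it is zero by the invertibility of Vandermonde matrices. Induction on $j$ completes the proof. ∎

**Theorem 2.** *Given integers $s>k\ge2$, one can construct in time polynomial in $s$ a normalized instance of order $n=k(s+1)(3s+2)+1$ such that:*

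1. *$k+1\le J^\star\le k+3/2$;*
2. *every admissible sequence with cost less than $s+1$ has a nonzero input at each of the times $\exp_1(k),\dots,\exp_k(k)$;*
3. *the transmission times of every optimal sequence are exactly $t_0=0$ and $t_j=\exp_j(k)$, $1\le j\le k$.*

*Proof.* Apply Lemma 1 to (5) with $q=k$ and $D=2s+1$. Lemmas 1(a) and 2 give $J^\star\le k+3/2$. Lemmas 1(b) and 2 give the second claim. An optimal sequence therefore transmits at the $k+1$ listed times. By (1), its cost is at least $k+1$ and it has no other transmission. ∎

For $s=k+1$, we have $L\le k^{O(1)}$ and $\nu=1$. Thus $t_j\ge\exp_j(L^{c'})$ for an absolute constant $c'>0$ and all $1\le j\le k$. For rational eigenvalues, (2) is therefore sharp apart from the value of $c$.

### C. Hardness of approximating the optimal cost

Theorem 2 alone would leave open a fast method for computing $J^\star$ without producing the input. We now exclude this. Representing the unknowns of a Diophantine equation by waiting times is an established idea; see [13] and [10]. Here the tower in (5) supplies an amplitude small enough to make these waits cheap.

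We use the bounded form of the Matiyasevich–Robinson–Davis–Putnam theorem.

**Lemma 3** ([14]; see also [15]). *For every Turing machine there are a constant $c_0$ and an integer polynomial $f(\omega,X_1,\dots,X_r)$ with the following properties. If the machine does not accept the integer $\omega$, then $f(\omega,\cdot)$ has no zero in $\mathbb N_0^r$. If it accepts $\omega$ in $T$ steps, then $f(\omega,\cdot)$ has a zero in $\mathbb N_0^r$ with all coordinates at most $\exp_{c_0}(\omega+T)$.*

To obtain this formulation, express "$X_1$ encodes an accepting run on $\omega$" by a bounded arithmetic formula, using codes of elementary size. Gaifman and Dimitracopoulos [14] show that such a formula is equivalent to a Diophantine one, provably in the theory $I\Delta_0+\exp$. Parikh's theorem for this theory bounds the additional unknowns by a fixed iterate of the exponential [15].

**Theorem 3.** *Under Assumption 1, deciding whether $J^\star\le\gamma$ is TOWER-complete. Moreover, there is an absolute constant $\delta>0$ such that distinguishing $J^\star\le\gamma$ from $J^\star>n^\delta\gamma$ is TOWER-hard, even for normalized instances. In particular, no algorithm with elementary running time approximates $J^\star$ within a factor $n^\delta$.*

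*Proof.* Membership is Corollary 1.

*Construction.* Fix one TOWER-complete language. After padding, it is decided in time $\exp_{|\omega|+O(1)}(1)$, where $|\omega|$ is the length of the input [11, Sec. 2.3.2]. Apply Lemma 3 to its machine. The number $r$ of unknowns and the degree $d$ of the polynomial are constants.

Given $\omega$, abbreviate $f=f(\omega,\cdot)$. Choose $k=|\omega|+O(1)$ such that $k\ge\max(4,r+2)$ and the bound in Lemma 3 is at most $\tau_k$. Set
$$s=k^2,\qquad \Delta=rs+d,\qquad D=2s+1+\Delta,\qquad\gamma=2k .$$

To the $k$ channels of (5), add a channel $\mu_{l,\alpha}$ for each $1\le l\le r$ and each multi-index $\alpha\in\mathbb N_0^r$ with $|\alpha|\le\Delta$. Require (5), and require that some linear functional $\Lambda$ on the polynomials of degree at most $\Delta+s$ satisfies
$$\Lambda(1)=p_0(\mu_k),\qquad \Lambda(X^\alpha f)=0\quad(|\alpha|\le rs),\tag{6}$$
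$$\Lambda(X^\alpha X_l^{\,i})=p_i(\mu_{l,\alpha})\qquad(|\alpha|\le\Delta,\ 1\le l\le r,\ 0\le i\le s).\tag{7}$$
These are polynomially many linear equations. Gaussian elimination of $\Lambda$ leaves linear equations in the moments.

Any zero $b\in\mathbb N_0^r$ of $f$ gives a solution, namely the signal of Lemma 2 together with
$$\Lambda(h)=a_k\,h(b),\qquad \mu_{l,\alpha}=a_k\,b^\alpha\,\delta_{b_l}.\tag{8}$$
If the equations are inconsistent, $\omega$ is therefore rejected. In that case, output the negative instance $A=B=x_0=1$ with $\gamma=1/2$. Otherwise, output the instance of Lemma 1.

*Accepted inputs.* Take a zero $b$ with coordinates at most $\tau_k$. The solution (8) is light, since
$$a_kb^\alpha\le\tau_k^{\Delta-D}=\tau_k^{-(2s+1)}\le\max(1,b_l)^{-(2s+1)}.$$
Its support together with $0$ has at most $k+r+1\le s$ points. Lemma 1(a) gives $J^\star\le k+r+3/2\le\gamma$.

*Rejected inputs.* Suppose that $J^\star<s+1$. By Lemma 1(b), there is a solution supported in a set $S\subset\mathbb N_0$ with $1\le|S|\le s$. Lemma 2 and (6) give $\Lambda(1)=a_k\ne0$.

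Let $\sigma(Y)=\prod_{t\in S}(Y-t)$. This polynomial has degree at most $s$ and vanishes on the support of every channel. Hence (7) implies
$$\Lambda\big(h\,\sigma(X_l)\big)=0\qquad\text{whenever }\deg h\le\Delta.\tag{9}$$

Since $f$ has no zero on the grid $S^r$, we can interpolate $1/f$ there by a polynomial $h_0$ of degree less than $|S|$ in each variable. Then $1-h_0f$ has degree at most $\Delta$ and vanishes on $S^r$. Divide it successively by $\sigma(X_1),\dots,\sigma(X_r)$, as in the Combinatorial Nullstellensatz [16, Thm. 1.1]. Division does not increase the total degree. The remainder has degree less than $|S|$ in each variable and vanishes on the grid, so it is zero. Therefore
$$1=h_0f+\sum_{l=1}^r h_l\,\sigma(X_l),\qquad \deg h_0\le rs,\quad\deg h_l\le\Delta .$$
Applying $\Lambda$ and using (6) and (9) gives $\Lambda(1)=0$, a contradiction. Thus $J^\star\ge k^2+1$.

*The gap.* As $r$ and $d$ are fixed, $n\le k^{c_1}$ for a constant $c_1$. With $\delta=1/(2c_1)$, we have $n^\delta\gamma\le2k\sqrt k\le k^2$, since $k\ge4$. ∎

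**Remark 1.** The threshold rule is contrasted in [1] with a budget on the number of control actions. Over an infinite horizon, they differ in decidability. Let $f(\omega,\cdot)$ represent an undecidable set, take $s=r+2$, omit (5) and the timer, and replace the first equation of (6) by $\Lambda(1)=1$. The arguments above show that $y$ can be steered to zero with at most $r+1$ nonzero inputs if and only if $f(\omega,\cdot)$ has a zero in $\mathbb N_0^r$. Lightness is not needed for this. Under a budget, even finiteness of the optimal cost is thus undecidable. Adding a state that counts the actions shows that reachability is undecidable when the control set is an affine subspace together with the origin. This strengthens the Skolem-hardness in [10, Thm. 2.6].

## V. Receding horizon control

The receding horizon controller of [1] repeatedly solves the horizon-$N$ problem and applies the first input. Its exact method, its greedy heuristic and its ADMM heuristic with polishing all return the minimizer of the QP for some switching sequence, whenever they return a solution. The next result covers all three.

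**Corollary 2.** *There is an absolute constant $c_2$ such that the instances of Theorem 2 have the following properties.*

1. *If $P=I$, $0\le j<k$ and $N<\exp_{j+1}(k)$, then $J_N^\star\le j+3/2$, although $J^\star\ge k+1$.*
2. *Let $P\succeq0$ be rational of length $L_P$, and suppose that $(s+N+L_P)^{c_2}\le\exp_k(k)$. If an admissible sequence $\pi$ takes $u(0)$ from a minimizer of the horizon-$N$ problem, or of one of its QPs, then $J(\pi)\ge s+1$.*

*For $s=k^2$, the order is $O(k^5)$, and the closed-loop cost in the second claim is at least $(k/2)J^\star$.*

*Proof.* For the first claim, truncate an optimal sequence. This removes at least $k-j$ transmissions, each of cost at least one.

For the second claim, note that a horizon-$N$ minimizer also minimizes a QP. To form it, keep one inequality $\pm x_i(t)\ge1$ that holds at each transmission time, and impose $u(t)=0$ at the other times. All QPs in question are strictly convex in the inputs and have rational data of length polynomial in $s+N+L_P$. Their minimizers solve nonsingular linear systems formed from those data. So $u(0)$ is rational, of length $\ell\le(s+N+L_P)^{O(1)}$.

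Suppose that $J(\pi)<s+1$. By (4) and Lemma 2, one entry of $\xi+\theta^{-1}Ew(0)$ equals
$$e_1(\mu_k)=a_k2^{-\tau_k}\in(0,2^{-\tau_k}].$$
That entry is rational, with denominator at most $2^{\ell+s^{O(1)}}$. Hence $\tau_k\le\ell+s^{O(1)}$, which contradicts the hypothesis when $c_2$ is large enough. The last statement follows from $(k^2+1)/(k+3/2)\ge k/2$. ∎

The performance estimates of [4] do not apply here, because the value function is not bounded by a multiple of the stage cost. In (3), an arbitrarily small nonzero $z$ forces a later transmission of cost at least one. Corollary 2 concerns accumulated cost and makes no claim about practical stability.

## VI. Numerical example

Take $k=3$ and $s=4$ in Theorem 2. The plant (3) has order $211$, its eigenvalues are the powers of two from $1$ to $512$, and $4\le J^\star\le4.5$. Every optimal sequence transmits exactly four times, at
$$t=0,\qquad 8,\qquad 256,\qquad 2^{256}.$$
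Every admissible sequence that omits one of these transmissions costs at least $5$. With $P=I$, every horizon $N<2^{256}$ gives $J_N^\star\le3.5$.

For $k=4$ and $s=5$, the order is $409$, and the last of the five transmissions occurs at time $2^{2^{65536}}$.

## VII. Conclusion

Under Assumption 1, the exact method of [1] extends to an infinite horizon, at the price of one exponential per transmission. That price is necessary for multi-input plants, and the optimal cost cannot be approximated within a factor $n^\delta$ in elementary time by any method. The constructions use exact cancellation in a noise-free model. We have not settled the complexity for single-input plants, for plants of fixed order, or for singular $Q$.

## VIII. Appendix

We begin with a convention and two estimates.

Fix $T\in\mathbb N_0$. Call a quantity *moderate* if its modulus is at most $2^{(\nu L(T+1))^{O(1)}}$, with an absolute implied constant. The letter $\Gamma$ denotes a moderate bound, which may change from line to line and never depends on the parameter $h$ below. The norms of the data and the reciprocals of $\varepsilon$, $\lambda_{\min}(Q)$ and $\lambda_{\min}(R)$ are moderate.

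Let
$$C=\prod_{|\lambda|<1}(A-\lambda I),$$
where the eigenvalues of $A$ are taken with multiplicity. This matrix is real, and its kernel is the stable subspace.

We use Liouville's argument. Let $\alpha\ne0$ lie in the field generated by the eigenvalues. Suppose that its conjugates are moderate and that $b\alpha$ is an algebraic integer for a moderate integer $b\ge1$. The field norm of $b\alpha$ is a nonzero integer and a product of $\nu$ conjugates, so $1/\alpha$ is moderate.

Conjugates of eigenvalues are eigenvalues, and a common denominator of $A$ turns every eigenvalue into an algebraic integer. The argument therefore applies to $1-\lambda\bar\lambda$ for $|\lambda|<1$, which shows that $1/(1-|\lambda|)$ is moderate. It also applies to the nonzero minors of the linear systems below. These have dimensions polynomial in $L$ and $T$, and are formed from the data, $C$, and powers $A^t$ with $t\le T+n$. By Cramer's rule, their nonsingular square submatrices have inverses with moderate entries.

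**Lemma 4.** *Write $\|\xi\|_{[h]}^2=\sum_{t=0}^h\|A^t\xi\|^2$. For all $\xi$ and all integers $h\ge1$,*
$$\|\xi\|_{[h]}\le\Gamma\big(\|\xi\|+\|C\xi\|_{[h]}\big),\tag{10}$$
$$\|C\xi\|\le\Gamma h^{-1/2}\|\xi\|_{[nh]}.\tag{11}$$

*Proof.* For $|\lambda|<1$, the identity $A^{t+1}\xi=\lambda A^t\xi+A^t(A-\lambda I)\xi$ gives
$$(1-|\lambda|)\|\xi\|_{[h]}\le\|\xi\|+\|(A-\lambda I)\xi\|_{[h]}.$$
Applying this over $\mathbb C^n$ once for each factor of $C$ proves (10).

For $1\le i\le h$, the Cayley–Hamilton theorem shows that $\prod_{|\lambda|\ge1}(I-\lambda^{-i}A^i)$ annihilates $C\xi$. Expanding the product yields
$$\|C\xi\|\le2^n\|C\|\max_{1\le j\le n}\|A^{ij}\xi\|.$$
Square this and sum over $i$. Each exponent $ij$ occurs at most $n$ times, which proves (11). ∎

By (10), the free response from any $\xi\in\ker C$ costs at most $\Gamma\|\xi\|^2$.

**Proof of Theorem 1.**

*Step 1: the optimum is moderate and attained.* In this step, $T=0$. If $B=0$, stabilizability gives $C=0$, and the zero input has moderate cost.

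Suppose that $B\ne0$. By stabilizability, the linear equation $Cx(n)=0$ has a solution $u^\circ(0),\dots,u^\circ(n-1)$. Take a basic solution, which is moderate, and extend it by zeros. It remains to make this input admissible.

Take a nonzero column $b$ of $B$. Let $\chi$ be the monic polynomial of least degree $\ell\le n$ with $\chi(A)b=0$. Starting from the zero state, feed the coefficients of $\chi$, highest first, into that column at times $0,\dots,\ell$. By minimality of $\ell$, the state is nonzero exactly at times $1,\dots,\ell$.

Add $n$ copies of this input, delayed by $0,\ell,\dots,(n-1)\ell$. The sum $u^1$ is supported in $[0,n\ell]$, and its response is nonzero exactly at times $1,\dots,n\ell$. These states are rational vectors of length polynomial in $L$, so their $\ell_\infty$-norms are at least $1/\Gamma$.

For a sufficiently large moderate $\beta$, the input $u^\circ+\beta u^1$ keeps $\|x(t)\|_\infty\ge\varepsilon$ for $0\le t\le n\ell$. It is therefore admissible. Afterwards the state lies in $\ker C$, so the cost is moderate.

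Along a minimizing sequence of inputs, each $u(t)$ is bounded because $R\succ0$. A diagonal subsequence converges at every time. The condition "$u(t)=0$ or $\|x(t)\|_\infty\ge\varepsilon$" is closed, so the limit is admissible, and it is optimal by Fatou's lemma. The bound on the number of transmissions follows from (1).

*Step 2: a long gap yields a nearby input with no later action.* Let $T<T'$ be consecutive transmission times of an optimal $\pi$, and put $\xi=x(T+1)$. Suppose that an integer $h\ge1$ satisfies
$$T+1+h+nh^3<T'.\tag{12}$$
The plant runs freely between the two transmissions, so $\|\xi\|_{[h+nh^3]}\le\Gamma$ by Step 1. Apply (11), with $h^3$ in place of $h$, to each $A^t\xi$ with $0\le t\le h$. This gives $\|CA^t\xi\|\le\Gamma h^{-3/2}$, and hence
$$\|C\xi\|\le\|C\xi\|_{[h]}\le\Gamma/h.\tag{13}$$

Form a linear system $MU\le g$ in $U=(u(0),\dots,u(T))$ from the following constraints:

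- at each transmission time $t\le T$ of $\pi$, one inequality $\pm x_i(t)\ge\varepsilon$ that $\pi$ satisfies;
- at every other time $t\le T$, the equation $u(t)=0$;
- the equation $Cx(T+1)=0$.

By (13), the inputs $U_\pi$ of $\pi$ satisfy $MU_\pi\le g+(\Gamma/h)\mathbf 1$.

If the system is infeasible, Farkas' lemma gives $\eta\ge0$ with $\eta^\top M=0$ and $\eta^\top g=-1$. A basic such $\eta$ is moderate. Then $0=\eta^\top MU_\pi\le-1+\Gamma/h$, so $h$ is moderate.

If the system is feasible, we use Hoffman's bound in the following form [17, Thm. 10.5]. Suppose that the inverses of the nonsingular square submatrices of $M$ have entries at most $\beta'$ in modulus. Then every solution of $MU\le g'$ is within $\ell_\infty$-distance $(\dim U)\beta'\|g-g'\|_\infty$ of a solution of $MU\le g$. We obtain a solution $\tilde U$ with $\|\tilde U-U_\pi\|\le\Gamma/h$.

Extended by zeros, $\tilde U$ is an admissible sequence $\tilde\pi$. Its state $\tilde\xi$ at time $T+1$ satisfies $C\tilde\xi=0$ and $\|\tilde\xi-\xi\|\le\Gamma/h$.

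*Step 3: comparison of costs.* In the feasible case, (10) and (13) give $\|\tilde\xi-\xi\|_{[h]}\le\Gamma/h$. On the interval $[0,T+1+h]$, the two state-input trajectories thus have moderate $\ell_2$-norms and differ by at most $\Gamma/h$ in that norm. Their costs on this interval differ by at most $\Gamma/h$.

Since $\|\tilde\xi\|_{[h]}\le\Gamma$, some $t\le h$ has $\|A^t\tilde\xi\|^2\le\Gamma/h$. This vector lies in $\ker C$. The entire cost of $\tilde\pi$ after time $T+1+h$ is therefore at most $\Gamma/h$. In contrast, $\pi$ still pays for its transmission at $T'$. Hence
$$J(\tilde\pi)\le J(\pi)-\lambda_{\min}(Q)\varepsilon^2+\Gamma/h .$$
As $\pi$ is optimal, $h$ is moderate in this case too.

*Step 4: iteration.* Every $h$ satisfying (12) is moderate, so $T'$ is moderate. That is, for an absolute integer $c_3\ge1$,
$$t_{j+1}\le2^{(\nu L(t_j+1))^{c_3}}.$$
Put $\rho_j=\nu L(t_j+1)\ge2$ and $c_4=c_3+1$. Then $\rho_{j+1}\le2\rho_j\,2^{\rho_j^{c_3}}\le2^{\rho_j^{c_4}}$. Since $2c_4\le\rho_j^{c_4}$,
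$$\rho_{j+1}^{2c_4}\le2^{2c_4\rho_j^{c_4}}\le2^{\rho_j^{2c_4}}.$$
Starting from $\rho_0=\nu L$, induction gives $t_j\le\rho_j^{2c_4}\le\exp_j\big((\nu L)^{2c_4}\big)$, which is (2). ∎

## References

[1] B. Demirel, E. Ghadimi, D. E. Quevedo and M. Johansson, "Optimal control of linear systems with limited control actions: threshold-based event-triggered control," arXiv:1701.04871, 2017.

[2] D. Chmielewski and V. Manousiouthakis, "On constrained infinite-time linear quadratic optimal control," *Systems & Control Letters*, vol. 29, 1996.

[3] P. O. M. Scokaert and J. B. Rawlings, "Constrained linear quadratic regulation," *IEEE Trans. Automatic Control*, vol. 43, 1998.

[4] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[5] O. C. Imer and T. Başar, "Optimal control with limited controls," in *Proc. American Control Conference*, 2006.

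[6] J. Gao and D. Li, "Cardinality constrained linear-quadratic optimal control," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[7] S. Nishida and K. Okano, "Linear quadratic control with event-based control actions: performance beyond periodic control," arXiv:2611.27416, 2026.

[8] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, 2000.

[9] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[10] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, "On the decidability of reachability in linear time-invariant systems," in *Proc. HSCC*, 2019; arXiv:1802.06575.

[11] S. Schmitz, "Complexity hierarchies beyond elementary," *ACM Trans. Computation Theory*, vol. 8, 2016; arXiv:1312.5686.

[12] J. Canny, "Some algebraic and geometric computations in PSPACE," in *Proc. STOC*, 1988.

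[13] P. Bell, V. Halava, T. Harju, J. Karhumäki and I. Potapov, "Matrix equations and Hilbert's tenth problem," *Int. J. Algebra and Computation*, vol. 18, 2008.

[14] H. Gaifman and C. Dimitracopoulos, "Fragments of Peano's arithmetic and the MRDP theorem," in *Logic and Algorithmic*, Monographies de L'Enseignement Mathématique, vol. 30, 1982.

[15] P. Hájek and P. Pudlák, *Metamathematics of First-Order Arithmetic*. Springer, 1993.

[16] N. Alon, "Combinatorial Nullstellensatz," *Combinatorics, Probability and Computing*, vol. 8, 1999.

[17] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.
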